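# SHARP ITERATION COUNTS FOR TIME-DOMAIN DECOMPOSITION OF OPTIMAL CONTROL PROBLEMS GOVERNED BY CONSERVATIVE LINEAR HYPERBOLIC SYSTEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We ask how many iterations the time-domain decomposition of Lagnese and Leugering needs when a fixed horizon $T$ is cut at $K$ break points and the controls and tracking terms reach only part of the state. We consider unconstrained linear-quadratic problems without terminal cost for one-dimensional hyperbolic systems, with a fixed transmission parameter. For energy-conserving dynamics, we determine the worst-case number of iterations that halve the error, up to constant factors, for every partition and every relaxation parameter. The answer depends on arithmetic. Take a unit string that is controlled at one end and tracked at the other, with equidistant break points. For $T\ge2$, the relaxed iteration needs order $K^2$ steps if $T$ is a quotient of odd integers, order $K$ steps for all other rational $T$, and $K^{3/2+o(1)}$ steps for almost every $T$. For $T=3/2$, the unrelaxed iteration converges for all initial guesses if and only if $K\in\{8,16,32,\dots\}$. Restarted averaging removes these effects and needs $O(K)$ steps, also without energy conservation.

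*2020 Mathematics Subject Classification.* 49M27, 65M55, 93B07, 11J82.

*Key words and phrases.* Time-domain decomposition, Hyperbolic systems, Iteration counts, Observability, Diophantine approximation.

## 1. INTRODUCTION

Time-domain decomposition replaces an optimal control problem on $[0,T]$ by problems on subintervals, which are solved in parallel and reconciled by an iteration. In the method of Lagnese and Leugering [14, 15], neighboring subintervals exchange the combinations $y\pm\beta p$ of state and adjoint state at the break points $T_1,\dots,T_K$. The update is relaxed with a parameter $\varepsilon\in[0,1)$. Krug, Leugering, Martin, Schmidt, and Weninger [12] carried the method over to semilinear hyperbolic systems with time-varying coefficients. They prove convergence, including the unrelaxed case $\varepsilon=0$, in a setting where control and tracking act on the whole state. Their argument gives no rate, and they leave the choice of the parameters open [12, Remarks 7–9].

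Rates are known for several related methods. Gander and Kwok [9] and Kwok [13] analyze Schwarz methods for parabolic control on two subintervals. Lu and Vanzan [16] treat parabolic problems on many subintervals of fixed length. Bui, Delourme, Halpern, and Kwok [4] optimize Robin conditions for periodic transport with a control acting everywhere. A contribution to [11] reports, for the same model, finite termination on many subintervals with tuned parameters. Overlapping decompositions are studied in [17], and a different splitting for hyperbolic problems in [8]. We know of no matching upper and lower bounds for hyperbolic problems with partial or boundary access.

The aim of this article is to find out what becomes of the iteration in [12] once full access is given up. Let $N_\varepsilon$ be the number of iterations that halve every error. For energy-conserving linear dynamics, we prove
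$$
N_\varepsilon\asymp\Big[(1-\varepsilon)\min_{q=1,3,\dots,2K-1}\Big(\frac{\gamma_q}{K}+\varepsilon\theta_q^2\Big)\Big]^{-1},\qquad \theta_q=\frac{q\pi}{2K}.
$$
Here $\gamma_q$ is an observability constant of the uncontrolled system. In it, the tracked output on the $k$th subinterval has the weight $\sin^2(k\theta_q)$, and the output dual to the control has the weight $\cos^2(k\theta_q)$.

The mechanism is as follows. Without control and tracking, the transmission data circulate through the break points without loss. The standing waves of this circulation have state amplitude $\sin(k\theta_q)$ and adjoint amplitude $\cos(k\theta_q)$. The cost sees only the state, and the control sees only the adjoint state. A ray that meets the sensor at zeros of the sine and the actuator at zeros of the cosine is therefore not damped, even if the system is exactly controllable and observable. For the string in the abstract, the horizons $T=2$, $T=\sqrt5$, and $T=3$ lead to order $K$, $K^{3/2}$, and $K^2$ relaxed iterations, respectively.

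Our analysis is on the continuous level. It is restricted to linear dynamics, unconstrained controls, costs without a terminal term, and fixed $\beta$. Several tools are borrowed. The energy identity comes from [12, 14], and the passage from resolvent bounds to decay adapts an argument of Wei [19]. The link between damping and observability of the undamped flow follows the principle of Haraux [10]. Diophantine conditions on lengths are classical in the control of string networks [6], whereas the conditions found here are created by the algorithm.

Section 2 states the problem, and Section 3 recalls the iteration. Section 4 gives bounds for general linear dynamics. The formula above is proved in Section 5 and turned into convergence criteria in Section 6. Section 7 evaluates it for the string, and Section 8 concludes.

## 2. PROBLEM STATEMENT

Let $A=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ be of class $C^1$ on $[0,T]\times[0,1]$, with entries that vanish nowhere. The vectors $y_{\rm in}(t)$ and $y_{\rm out}(t)$ have the components $|\lambda_i|^{1/2}y_i$, evaluated at the end of $[0,1]$ where the $i$th characteristic enters and leaves, respectively. With continuous matrix functions $F$ and $G$, we consider
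$$
\partial_ty+A(t,x)\partial_xy=F(t,x)y+f,\qquad y_{\rm in}=G(t)y_{\rm out}+h. \tag{1}
$$
Put $H:=L^2(0,1)^d$, $Z:=H\times\mathbb R^d$, and $\Lambda y(t):=(y(t),y_{\rm out}(t))\in Z$. The control $u$ and the tracked output $z$ take values in separable Hilbert spaces, and
$$
(f,h)=B(t)u,\qquad z=C(t)\Lambda y. \tag{2}
$$
Given $y(0)=y_{\rm ini}\in H$ and square-integrable targets $u_d,z_d$, we minimize
$$
J=\frac12\int_0^T\big\langle R(t)(u-u_d,z-z_d),(u-u_d,z-z_d)\big\rangle\,dt. \tag{3}
$$
The operators $B,C,R$ are strongly measurable and uniformly bounded, and $R$ is symmetric and uniformly positive definite. Thus control and tracking may be distributed, localized, or confined to the boundary.

System (1) is well posed; cf. [3]. Solutions are constructed along characteristics. The energy estimate, with diagonal weights that are large at the outflow ends, gives
$$
\max_{[s,t]}\|y\|_H+\|\Lambda y\|_{L^2(s,t;Z)}\lesssim\|y(s)\|_H+\|(f,h)\|_{L^2(s,t;Z)} \tag{4}
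$$
uniformly for $0\le s<t\le T$. Constants in $\lesssim$ and $\asymp$ may depend on $T,A,F,G,B,C,R$, and $\beta$. They never depend on $K$ or the partition, and they depend on $\varepsilon$ only where $\varepsilon$ is said to be fixed. We write $S(t,s)$ for the evolution operator of (1) with $(f,h)=0$ and call $\eta=S(\cdot,0)\xi$ the free solution with initial value $\xi$.

From Section 5 on, we use the following hypothesis.

**Assumption 1** (Conservative dynamics). *We have $F+F^\top+\partial_xA=0$, and $G(t)$ is orthogonal for all $t$.*

Under this assumption, $\mathcal G:=\operatorname{diag}(I,G)$ is unitary on $Z$. For a solution $y$ of (1) and a free solution $\eta$, integration by parts yields
$$
\frac{d}{dt}\langle y,\eta\rangle_H=\langle(f,h),\mathcal G\Lambda\eta\rangle_Z. \tag{5}
$$
Since the system can also be solved backward in time, $S(t,s)$ is unitary.

**Example 1** (A string). Consider
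$$
\partial_{tt}v=\partial_{xx}v,\qquad v(t,0)=0,\qquad\partial_xv(t,1)=u(t),\qquad z(t)=\tfrac12\partial_xv(t,0).
$$
One end is controlled, and the force at the clamped end is tracked. Up to scaling, the dynamics are those of the undamped network in [12, Example 2] with two equal edges. The variables $y_{1,2}=\frac12(\partial_tv\pm\partial_xv)$ satisfy (1) and Assumption 1. The free solutions are $\eta=(\varphi(t+x),-\varphi(t-x))$ with $\varphi(t+2)=-\varphi(t)$, and
$$
\|\xi\|^2=\int_0^2|\varphi|^2\,dt,\qquad C\Lambda\eta(t)=\varphi(t),\qquad B^*\mathcal G\Lambda\eta(t)=\varphi(t+1). \tag{6}
$$
In particular, the string is exactly controllable and exactly observable if $T\ge2$.

**Remark 1.** Taking $u+\Gamma(t)z$ as the new control, with $\Gamma$ bounded, preserves the form of (3) and does not alter the iteration below. Our results for conservative dynamics therefore cover every system that can be made conservative in this way. This includes the linear case of [12, (18), (19)] with positive weights, for arbitrary lower-order terms and boundary damping at $x=1$, provided that the reflection at $x=0$ is orthogonal in the weighted traces above.

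## 3. TIME-DOMAIN DECOMPOSITION

Let $0=T_0<\dots<T_{K+1}=T$ with $K\ge1$, and let $I_k:=(T_k,T_{k+1})$. The superscripts $-$ and $+$ denote values at the left and right end of $I_k$. Let $J_k$ be the part of (3) on $I_k$. The virtual control problem of [12] reads
$$
\min_{u_k,g}\ J_k+\frac1{2\beta}\big(\|y_k^+-\phi_{k,k+1}\|^2+\|g\|^2\big)\quad\text{s.t. (1), (2) on }I_k,\quad y_k^-=\phi_{k,k-1}+g, \tag{7}
$$
where $\beta>0$. For $k=0$, there is no $g$ and $y_0^-=y_{\rm ini}$. For $k=K$, the first penalty term is absent. Problem (7) is uniformly convex. Its adjoint state satisfies $p_K^+=0$ and, at the break points,
$$
y_k^--\beta p_k^-=\phi_{k,k-1},\qquad y_k^++\beta p_k^+=\phi_{k,k+1}.
$$
One iteration solves all problems (7) and updates
$$
\begin{aligned}
\phi_{k,k-1}&\leftarrow\varepsilon\phi_{k,k-1}+(1-\varepsilon)(y_{k-1}^+-\beta p_{k-1}^+),\\
\phi_{k,k+1}&\leftarrow\varepsilon\phi_{k,k+1}+(1-\varepsilon)(y_{k+1}^-+\beta p_{k+1}^-).
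\end{aligned}
$$
The traces of the global optimal solution form a fixed point. The errors therefore obey the same iteration with $y_{\rm ini},u_d,z_d$ equal to zero, and all variables now denote errors. Replacing $R$ and $p$ by $\beta R$ and $\beta p$, we may assume $\beta=1$. We also complexify all spaces, which does not change operator norms.

Let $S_k:=S(T_{k+1},T_k)$. The first line below defines operators $B_k,C_k,D_k$, which are uniformly bounded by (4). With $(\rho_k,\nu_k):=R(u_k,z_k)$, the second line is the optimality condition of (7):
$$
\begin{aligned}
y_k^+&=S_ky_k^-+B_ku_k,& z_k&=C_ky_k^-+D_ku_k,\\
p_k^-&=S_k^*p_k^+-C_k^*\nu_k,& B_k^*p_k^+&=\rho_k+D_k^*\nu_k.
\end{aligned} \tag{8}
$$
Moreover, $y_0^-=p_K^+=0$. We set $a:=y-p$ and $b:=y+p$ and define a linear operator $\mathcal T$ on $H^{2K}$ by
$$
X=(a_k^-,b_{k-1}^+)_{k=1}^K\ \longmapsto\ \mathcal TX=(a_{k-1}^+,b_k^-)_{k=1}^K.
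$$
The iteration becomes $X^{n+1}=\mathcal T_\varepsilon X^n$ with $\mathcal T_\varepsilon:=\varepsilon I+(1-\varepsilon)\mathcal T$. From (8), we obtain
$$
E:=\sum_{k=0}^K\big(\langle y_k^+,p_k^+\rangle-\langle y_k^-,p_k^-\rangle\big)=\int_0^T\langle(u,z),R(u,z)\rangle\,dt.
$$
Hence the $L^2(0,T)$-norms of $u,z,\rho,\nu$ are all $\lesssim\sqrt E$. Expanding the squares gives the energy identity of [12, 14],
$$
\|X\|^2-\|\mathcal TX\|^2=4E. \tag{9}
$$
Thus $\|\mathcal T\|\le1$, and $\|X\|^2$ is equivalent to the sum of the squared errors of state and adjoint state at the break points. Our object of study is
$$
N_\varepsilon:=\inf\{n\in\mathbb N:\|\mathcal T_\varepsilon^n\|\le1/2\}\in\mathbb N\cup\{\infty\}.
$$
We say that the iteration *converges* if $X^n\to0$ for every initial guess, and that it *converges geometrically* if $N_\varepsilon<\infty$.

## 4. ITERATION BOUNDS FOR GENERAL LINEAR DYNAMICS

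We first express $N_\varepsilon$ through approximate eigenvectors of $\mathcal T$. Let
$$
\psi_\varepsilon:=\inf\big\{\|(\omega-\mathcal T)X\|+\varepsilon|1-\omega|^2:\ |\omega|=1,\ \|X\|=1\big\}.
$$

**Proposition 1.** *For all $\varepsilon\in[0,1)$, with the convention $1/0=\infty$,*
$$
\frac1{2(1-\varepsilon)\psi_\varepsilon}\le N_\varepsilon\le\frac{10\pi}{(1-\varepsilon)\psi_\varepsilon}.
$$

*Proof.* Write $P=\mathcal T_\varepsilon$, and let $\Psi$ be the infimum of $\|(\lambda-P)X\|$ over $|\lambda|=\|X\|=1$. Since $\|(P^n-\lambda^n)X\|\le n\|(\lambda-P)X\|$, we have $\|P^n\|\ge1-n\Psi$. Thus $N_\varepsilon\ge1/(2\Psi)$.

For the converse, we use a discrete form of the cutoff argument in [19]. Suppose that $\|X\|=1$ and $\|P^nX\|>1/2$. For $0\le j\le n$, put $\chi_j=\sin\frac{\pi(j+1)}{n+2}$ and $V_j=\chi_jP^jX$, and extend both sequences by zero. Parseval's identity for $\sum_j\lambda^{-j}V_j$ on the unit circle gives
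$$
\frac{\Psi^2}{4}\sum_j\chi_j^2\le\sum_j\|V_{j+1}-PV_j\|^2\le\sum_j(\chi_{j+1}-\chi_j)^2\le\frac{\pi^2}{(n+2)^2}\sum_j\chi_j^2.
$$
Hence $N_\varepsilon\le2\pi/\Psi$.

It remains to show $\Psi\le(1-\varepsilon)\psi_\varepsilon\le5\Psi$. We use the identity
$$
|\varepsilon+(1-\varepsilon)\zeta|^2=\varepsilon+(1-\varepsilon)|\zeta|^2-\varepsilon(1-\varepsilon)|1-\zeta|^2. \tag{10}
$$
For $|\omega|=1$, it shows that $\varepsilon+(1-\varepsilon)\omega$ lies within $\varepsilon(1-\varepsilon)|1-\omega|^2$ of the unit circle. This proves the first inequality.

For the second, let $|\lambda|=\|X\|=1$, write $\lambda=\varepsilon+(1-\varepsilon)\zeta$, and set
$$
\tau:=\|(\zeta-\mathcal T)X\|=\|(\lambda-P)X\|/(1-\varepsilon).
$$
By (10), $|\zeta|^2-1=\varepsilon|1-\zeta|^2$, so $1\le|\zeta|\le1+\tau$. If $\tau\le1$, then $\omega=\zeta/|\zeta|$ satisfies $\|(\omega-\mathcal T)X\|\le2\tau$ and $\varepsilon|1-\omega|^2\le\varepsilon|1-\zeta|^2\le3\tau$. Hence $\psi_\varepsilon\le5\tau$. If $\tau>1$, the same bound follows from $\psi_\varepsilon\le2$. $\square$

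Next, we estimate the error by the jumps $[y]_k:=y_k^--y_{k-1}^+$ and $[p]_k:=p_k^--p_{k-1}^+$. We have $\|(I-\mathcal T)X\|^2=2\sum_k(\|[y]_k\|^2+\|[p]_k\|^2)$, and thus
$$
\Delta:=\sum_{k=1}^K\big(\|[y]_k\|+\|[p]_k\|\big)\le\sqrt K\,\|(I-\mathcal T)X\|.
$$
Let $\Theta$ be the largest of the norms $\|y_k^\pm\|$ and $\|p_k^\pm\|$. Superposition and (4) give $\|y_k^\pm\|\lesssim\sqrt E+\Delta$. The same bound holds for $p_k^\pm$, by (4) and the following consequence of (8), valid for all $\xi\in H$:
$$
\langle p_k^-,\xi\rangle=-\int_{T_k}^T\langle\nu,C\Lambda S(\cdot,T_k)\xi\rangle\,dt-\sum_{l>k}\langle[p]_l,S(T_l,T_k)\xi\rangle.
$$
On the other hand, rearranging the definition of $E$ yields
$$
E=-\sum_{k=1}^K\big(\langle[y]_k,p_k^-\rangle+\langle y_{k-1}^+,[p]_k\rangle\big)\le\Theta\Delta.
$$
Therefore $\Theta\lesssim\sqrt{\Theta\Delta}+\Delta$, so $\Theta\lesssim\Delta$. Since $\|X\|\lesssim\sqrt K\,\Theta$, we arrive at
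$$
\|X\|\lesssim K\|(I-\mathcal T)X\|. \tag{11}
$$

For unit vectors, (11) gives $\|(\omega-\mathcal T)X\|+|1-\omega|\gtrsim1/K$, whence $\psi_\varepsilon\gtrsim\varepsilon/K^2$. The definition of $\psi_\varepsilon$ gives $(1-\varepsilon)\psi_\varepsilon\le\psi_{1/2}$. Finally, $(I-\mathcal T)\sum_{j<n}\mathcal T^j=I-\mathcal T^n$ has norm at most $2$. Together with Proposition 1 and (11), these three facts prove the following.

**Theorem 1.** *For Problem (1)–(3) and every partition, without Assumption 1, we have*

(i) *$N_\varepsilon\lesssim K^2/(\varepsilon(1-\varepsilon))$ for $\varepsilon\in(0,1)$,*

(ii) *$N_{1/2}\le40\pi N_\varepsilon$ for $\varepsilon\in[0,1)$,*

(iii) *$\big\|\frac1n\sum_{j=0}^{n-1}\mathcal T^j\big\|\lesssim K/n$ for $n\ge1$.*

**Remark 2.** By (ii), the value $\varepsilon=1/2$, which performs best in the experiments of [12], is always optimal up to an absolute factor. By (iii), the error is halved if one performs $O(K)$ unrelaxed steps and restarts from the mean of the transmission data. The deductions of (i) and (iii) from an estimate of the type (11) are known devices; see [5] and [1], respectively.

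## 5. THE ITERATION COUNT FOR CONSERVATIVE DYNAMICS

We now impose Assumption 1. For $q\in\{1,3,\dots,2K-1\}$, let $\theta_q:=q\pi/(2K)$. With $\eta=S(\cdot,0)\xi$, define
$$
Q_q(\xi):=\sum_{k=0}^K\int_{I_k}\Big(\sin^2(k\theta_q)\|C\Lambda\eta\|^2+\cos^2(k\theta_q)\|B^*\mathcal G\Lambda\eta\|^2\Big)dt,\qquad\gamma_q:=\inf_{\|\xi\|=1}Q_q(\xi). \tag{12}
$$
We are going to show that
$$
\psi_\varepsilon\asymp\Phi_\varepsilon:=\min_q\big(\gamma_q/K+\varepsilon\theta_q^2\big).
$$
By (4), we have $\gamma_q\lesssim1$. The choice $q=1$ thus gives $\Phi_\varepsilon\lesssim1/K$.

We apply the unitary operator $S(T_k,0)^{-1}$ to every vector attached to the time $T_k$ and keep the notation. Define $L_k:H\to L^2(I_k;Z)$ by $L_k\xi:=\Lambda\eta|_{I_k}$. By (5), the operators in (8) become $S_k=I$, $C_k=CL_k$, and $B_k^*=B^*\mathcal GL_k$. Consequently,
$$
a_k^+-a_k^-=B_ku_k-C_k^*\nu_k,\qquad b_k^+-b_k^-=B_ku_k+C_k^*\nu_k,\qquad a_0^-=-b_0^-,\qquad a_K^+=b_K^+. \tag{13}
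$$

**The upper bound for $\psi_\varepsilon$.** Fix $q$ and $\xi\ne0$, and let $\omega=e^{i\theta_q}$. We introduce the standing wave
$$
\hat a_k:=-\omega^{-k}\xi,\qquad\hat b_k:=\omega^k\xi,\qquad X_\xi:=(\hat a_k,\hat b_{k-1})_{k=1}^K.
$$
Then $\|X_\xi\|^2=2K\|\xi\|^2$ and $\omega X_\xi=(\hat a_{k-1},\hat b_k)_{k=1}^K$. Moreover, $\hat a_0=-\hat b_0$, and $\hat a_K=\hat b_K$ because $\omega^{2K}=-1$. In view of (13), the terms at $t=0$ and $t=T$ cancel in the next sum, and every $X$ satisfies
$$
\begin{aligned}
\langle(\omega-\mathcal T)X,\omega X_\xi\rangle
&=\sum_{k=0}^K\big(\langle b_k^+-b_k^-,\hat b_k\rangle-\langle a_k^+-a_k^-,\hat a_k\rangle\big)\\
&=2\sum_{k=0}^K\big(\langle u_k,\cos(k\theta_q)B_k^*\xi\rangle+\langle\nu_k,i\sin(k\theta_q)C_k\xi\rangle\big).
\end{aligned} \tag{14}
$$
The modulus of the right-hand side is $\lesssim\sqrt{E\,Q_q(\xi)}$.

Let $\delta_q:=\inf_{\|X\|=1}\|(\omega-\mathcal T)X\|$, and suppose that $\delta_q>0$. Unimodular points of the spectrum of $\mathcal T$ lie on its boundary and are thus approximate eigenvalues. Hence $\omega-\mathcal T$ is invertible, and we may choose $X$ with $(\omega-\mathcal T)X=\omega X_\xi$. By (9),
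$$
4E\le2\|X\|\,\|X_\xi\|\le2\|X_\xi\|^2/\delta_q.
$$
Now (14) gives $\|X_\xi\|^4\lesssim\|X_\xi\|^2Q_q(\xi)/\delta_q$. Taking the infimum over $\xi$, we obtain $\delta_q\lesssim\gamma_q/K$, which is trivial if $\delta_q=0$. Since $|1-\omega|\le\theta_q$, it follows that $\psi_\varepsilon\lesssim\Phi_\varepsilon$.

**The lower bound for $\psi_\varepsilon$.** We show that every approximate eigenvector is close to a standing wave. Closeness is measured in a norm that also controls boundary traces. For $e=(e_k)_{k=0}^K$ with $e_k\in H$, put
$$
\|e\|_*:=\max_k\|e_k\|+\Big(\sum_k\|L_ke_k\|^2\Big)^{1/2}.
$$
Multiplying the entries by scalars of modulus at most one does not increase this norm. By (4), a constant sequence with value $\xi$ has norm $\lesssim\|\xi\|$. These two facts give, for $r_l\in H$,
$$
\Big\|\Big(\sum_{l<k}r_l\Big)_k\Big\|_*\lesssim\sum_l\|r_l\|. \tag{15}
$$
For $w\in L^2(0,T;Z)$ with restrictions $w_k$ to $I_k$, we also have
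$$
\Big\|\Big(\sum_{l<k}L_l^*w_l\Big)_k\Big\|_*+\big\|(L_k^*w_k)_k\big\|_*\lesssim\|w\|. \tag{16}
$$
For the second term, this follows from the uniform boundedness of $L_k$. For the first, let $y$ solve (1) with $y(0)=0$ and $(f,h)=\mathcal Gw$. By (5), the vector $e_k:=\sum_{l<k}L_l^*w_l$ equals $S(T_k,0)^{-1}y(T_k)$. Hence $L_ke_k=\Lambda y-\Lambda y^{(k)}$ on $I_k$, where $y^{(k)}$ solves the same equations on $I_k$ with $y^{(k)}(T_k)=0$. Applying (4) to $y$ and to each $y^{(k)}$ proves (16).

Now let $\|X\|=1$, $\omega=e^{i\theta}$ with $|\theta|\le\pi$, and $\delta:=\|(\omega-\mathcal T)X\|$. Suppose first that $K\delta\le c_0$, where $c_0\in(0,1]$ is a small constant. By (9), $E\le\delta/2$. The components of the residual are
$$
r_l:=\omega a_{l+1}^--a_l^+,\qquad r_l':=\omega b_l^+-b_{l+1}^-,\qquad l=0,\dots,K-1.
$$
Their norms add up to at most $\sqrt{2K}\,\delta\lesssim\sqrt\delta$. With $\xi:=b_0^-=-a_0^-$, telescoping yields
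$$
\begin{aligned}
\omega^ka_k^-&=-\xi+\sum_{l<k}\omega^l\,(a_l^+-a_l^-+r_l),\\
\omega^{-k}b_k^-&=\xi+\sum_{l<k}\omega^{-l}\,(b_l^+-b_l^--\omega^{-1}r_l').
\end{aligned}
$$
By (13), the increments of $a$ and $b$ have the form $L_l^*w_l$ with $\|w\|\lesssim\sqrt E$. Therefore (15) and (16) show that the sequences $a_k^\pm+\omega^{-k}\xi$ and $b_k^\pm-\omega^k\xi$ have $*$-norm $\lesssim\sqrt\delta$.

This has two consequences. First, $1=\|X\|\le\sqrt{2K}\,(\|\xi\|+O(\sqrt\delta))$, so $\|\xi\|^2\ge1/(8K)$ if $c_0$ is small. Second,
$$
\big\|(y_k^--i\sin(k\theta)\xi)_k\big\|_*+\big\|(p_k^+-\cos(k\theta)\xi)_k\big\|_*\lesssim\sqrt\delta. \tag{17}
$$

Let $\theta'=\pm\theta_q$ be an odd multiple of $\pi/(2K)$ in $(-\pi,\pi)$ that is nearest to $\theta$. Then $|\cos K\theta|\ge\frac2\pi K|\theta-\theta'|$. Since $p_K^+=0$, estimate (17) implies $K|\theta-\theta'|\,\|\xi\|\lesssim\sqrt\delta$. Hence (17) remains true with $\theta'$ in place of $\theta$. On the other hand, (8) gives
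$$
\sum_k\big(\|C_ky_k^-\|^2+\|B_k^*p_k^+\|^2\big)\lesssim E\le\delta/2.
$$
Combining the two estimates, we get $Q_q(\xi)\lesssim\delta$. We divide by $\|\xi\|^2$ and obtain
$$
K^2(|\theta|-\theta_q)^2+\frac{Q_q(\xi)}{\|\xi\|^2}\lesssim K\delta. \tag{18}
$$

After decreasing $c_0$ if necessary, (18) yields $|\theta|\ge\theta_q/2$, and thus $|1-\omega|\ge\theta_q/\pi$. It also yields $\delta\gtrsim\gamma_q/K$. Consequently, $\delta+\varepsilon|1-\omega|^2\gtrsim\Phi_\varepsilon$. If $K\delta>c_0$, the same inequality follows from $\Phi_\varepsilon\lesssim1/K$. Hence $\psi_\varepsilon\gtrsim\Phi_\varepsilon$, and Proposition 1 gives our main result.

**Theorem 2.** *Let Assumption 1 hold, and let $\gamma_q$ be given by (12). Then*
$$
N_\varepsilon\asymp\Big[(1-\varepsilon)\min_{q=1,3,\dots,2K-1}\Big(\frac{\gamma_q}{K}+\varepsilon\theta_q^2\Big)\Big]^{-1},
$$
*uniformly in $K\ge1$, the partition, and $\varepsilon\in[0,1)$. One side is infinite if and only if the other is. In particular, $N_\varepsilon\gtrsim K/(1-\varepsilon)$.*

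## 6. CONVERGENCE IN TERMS OF OBSERVABILITY

For $\varepsilon=0$ and a fixed partition, convergence depends only on which weights in (12) vanish. Put $m:=K/\gcd(q,K)$. Then $\theta_q=q'\pi/(2m)$ with $q'$ coprime to $2m$. Therefore $\sin(k\theta_q)=0$ exactly for $k\equiv0$, and $\cos(k\theta_q)=0$ exactly for $k\equiv m$, both modulo $2m$. Up to factors depending on $K$, the form $Q_q$ is thus equivalent to
$$
O_m(\xi):=\sum_{k\not\equiv0\ (\mathrm{mod}\ 2m)}\int_{I_k}\|C\Lambda\eta\|^2dt+\sum_{k\not\equiv m\ (\mathrm{mod}\ 2m)}\int_{I_k}\|B^*\mathcal G\Lambda\eta\|^2dt.
$$
The values of $m$ that occur are the divisors of $K$ for which $K/m$ is odd.

**Theorem 3.** *Let Assumption 1 hold, let $\varepsilon=0$, and let $m$ range over the divisors of $K$ with $K/m$ odd.*

(i) *The iteration converges if and only if $O_m(\xi)>0$ for all such $m$ and all $\xi\ne0$.*

(ii) *It converges geometrically if and only if all these forms $O_m$ are coercive on $H$.*

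*Proof.* Part (ii) follows from Theorem 2. For (i), suppose that $Q_q(\xi)=0$ for some $q$ and $\xi\neq0$. By (14), $|\langle X^n,X_\xi\rangle|$ does not depend on $n$, so the iteration does not converge.

Conversely, let all $Q_q$ be positive definite. Letting $\delta\to0$ in (18) shows that the unimodular spectrum of $\mathcal T$ is contained in the finite set $\{e^{\pm i\theta_q}\}$. The case $\delta=0$ shows that $\mathcal T$ has no unimodular eigenvalue. Since $\mathcal T$ is a contraction on a Hilbert space, neither has $\mathcal T^*$. By [2, Theorem 5.1], the powers of a power-bounded operator tend to zero strongly if its unimodular spectrum is countable and its adjoint has no unimodular eigenvalue. $\square$

**Remark 3.** Failure of convergence is not confined to exotic initial guesses. Let $Q_q(\xi)=0$, and let $X^*$ be the transmission data of the exact solution. Repeating the calculation (14) for this solution leaves only the term at $t=0$:
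$$
\langle X^*,X_\xi\rangle-\langle X^*,\omega X_\xi\rangle=2\langle y_{\rm ini},\xi\rangle.
$$
Hence the unrelaxed iteration started from $\phi=0$ fails whenever $\langle y_{\rm ini},\xi\rangle\ne0$. The controls and tracked outputs still converge, by (9). The jumps at the break points do not tend to zero, by (11).

For the relaxed iteration, the natural condition is the joint observability inequality
$$
\int_0^T\big(\|C\Lambda\eta\|^2+\|B^*\mathcal G\Lambda\eta\|^2\big)dt\ge c\|\xi\|^2\quad\text{for some }c>0\text{ and all }\xi\in H. \tag{19}
$$
We call control and tracking *distributed* if $h=0$ in (2) and $z$ does not depend on $y_{\rm out}$. They may still be localized in space and time.

**Corollary 1.** *Let Assumption 1 hold, and let the break points be equidistant.*

(i) *If (19) fails, then $N_\varepsilon\asymp K^2$ for fixed $\varepsilon\in(0,1)$.*

(ii) *If (19) holds and control and tracking are distributed, then $N_\varepsilon\asymp K$ for fixed $\varepsilon\in(0,1)$.*

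(iii) *If the whole state is tracked, that is, $\|C\Lambda\eta(t)\|\gtrsim\|\eta(t)\|$, then $N_\varepsilon\asymp K/(1-\varepsilon)$ for all $\varepsilon\in[0,1)$.*

*Proof.* In (i), all $\gamma_q$ vanish. In (iii), the symmetry $k\mapsto K-k$ exchanges the two weights. Thus $\sum_k\sin^2(k\theta_q)=(K+1)/2$, and $\gamma_q\gtrsim1$.

In (ii), the integrand of (19) is at most $M\|\xi\|^2$ for some constant $M$. Fix $\alpha\in(0,\pi/4)$ with $5\alpha TM\le c/2$. For $q\le\alpha K$, the number of indices $k$ with $k\theta_q$ within $\alpha$ of a multiple of $\pi/2$ is at most $(q+1)(2\alpha/\theta_q+1)\le5\alpha K$. The corresponding intervals have total length at most $5\alpha T$, so $\gamma_q\ge\frac c2\sin^2\alpha$. For $q>\alpha K$, we have $\varepsilon\theta_q^2\gtrsim1$. Hence $\Phi_\varepsilon\asymp1/K$. $\square$

Part (iii) supplies the rate for the setting of [12] described in Remark 1. The next section shows that the dichotomy of (i) and (ii) breaks down for boundary access.

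## 7. A STRING CONTROLLED AT ONE END AND TRACKED AT THE OTHER

We return to Example 1 with equidistant break points. Let $k(t):=\lfloor t(K+1)/T\rfloor$ be the index of the subinterval containing $t$. Since $|\varphi|$ has period two, (6) and (12) give $Q_q(\xi)=\int_0^2W_q|\varphi|^2\,ds$, where
$$
W_q(s):=\sum_{l\in\mathbb Z:\ 0<s+l<T}\sin^2\Big(k(s+l)\theta_q-\frac{l\pi}2\Big),\qquad\gamma_q=\operatorname*{ess\,inf}_{0<s<2}W_q(s). \tag{20}
$$
The parameter $s$ labels a ray. At time $s+l$, this ray meets the tracked end if $l$ is even and the controlled end if $l$ is odd.

Let $T\ge2$ and $\varepsilon\in(0,1)$ be fixed, and let $d_q\in[0,1]$ be the distance from $q/T$ to the odd integers. Since $|k(t)-tK/T|\le1$, the phases in (20) equal
$$
\frac\pi2\Big(\frac{qs}T\pm l\,d_q\Big)\pmod\pi
$$
up to errors of size at most $\theta_q$, with a sign independent of $l$. Taking $0<s<1/K$ gives $\gamma_q\lesssim d_q^2+\theta_q^2$.

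Conversely, for almost every $s$ the sum contains two consecutive indices, because $T\ge2$. Their phases $\alpha,\alpha'$ satisfy
$$
|\sin\alpha|+|\sin\alpha'|\ge|\sin(\alpha-\alpha')|\ge d_q-2\theta_q.
$$
Thus $\gamma_q+\theta_q^2\asymp d_q^2+\theta_q^2$, and Theorem 2 yields
$$
N_\varepsilon\asymp\frac{K^2}{\displaystyle\min_{q,r\ \mathrm{odd}}\big(q^2+K(q/T-r)^2\big)}. \tag{21}
$$
The restriction $q<2K$ could be dropped here, since $q=1$ already gives a value of at most $K+1$.

If $T$ is a quotient of odd integers, the minimum in (21) is $\asymp1$. Every other rational $T$ has the form $n_1/n_2$ with $n_1+n_2$ odd. Then $qn_2-rn_1$ is odd, so $|q/T-r|\ge1/n_1$, and the minimum is $\asymp K$.

For irrational $T$, we use the classical correspondence between Diophantine approximation and lattices [7]. The vectors
$$
\big(K^{-1/4}q,\ K^{1/4}(q/T-r)\big),\qquad(q,r)\in\mathbb Z^2,
$$
form a planar lattice of determinant one. Call such a vector odd if both $q$ and $r$ are odd, and let $\ell$ be the least length of an odd vector. Then (21) reads $N_\varepsilon\asymp K^{3/2}\ell^{-2}$.

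Choose a basis $v_1,v_2$ that attains the successive minima. By Minkowski's theorem, $|v_1||v_2|\asymp1$. One of $v_1$, $v_2$, and $v_1+v_2$ is odd. If $v_1$ is odd, then $\ell=|v_1|$. Otherwise, no multiple of $v_1$ is odd, and $|v_2|\le\ell\le2|v_2|$. In both cases,
$$
\big|\log(N_\varepsilon/K^{3/2})\big|=\log\big(|v_1|^{-2}\big)+O(1). \tag{22}
$$

It remains to estimate $|v_1|$. Let $\kappa\ge2$. Suppose that $|q/T-r|\gtrsim q^{1-\kappa}$ for all $q\ge1$ and all $r$. Distinguishing whether $|q|\ge K^{1/(2\kappa)}$ then shows $|v_1|^2\gtrsim K^{1/\kappa-1/2}$. If instead $|q/T-r|\le q^{1-\kappa}$ for infinitely many $q$, then $|v_1|^2\lesssim K^{1/\kappa-1/2}$ along $K=\lceil q^{2\kappa}\rceil$. The first alternative holds for $\kappa>\mu(T)$ and the second for $\kappa<\mu(T)$, where $\mu(T)=\mu(1/T)\in[2,\infty]$ is the irrationality exponent. Since always $K^{-1/2}\le|v_1|^2\lesssim1$, we obtain
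$$
\limsup_{K\to\infty}\frac{\log(|v_1|^{-2})}{\log K}=\frac12-\frac1{\mu(T)}.
$$
If $T$ is badly approximable, the first alternative holds with $\kappa=2$, so $|v_1|\asymp1$. If it is not, then $\tau:=q|q/T-r|>0$ takes arbitrarily small values, and $|v_1|^2\lesssim\tau$ for $K=\lceil q^4/\tau^2\rceil$. In view of (22), we have proved the following.

**Theorem 4.** *Consider Example 1 with equidistant break points, fixed $T\ge2$, and fixed $\varepsilon\in(0,1)$.*

(i) *If $T$ is a quotient of odd integers, then $N_\varepsilon\asymp K^2$.*

(ii) *If $T$ is any other rational number, then $N_\varepsilon\asymp K$.*

(iii) *If $T$ is irrational, then*
$$
\limsup_{K\to\infty}\Big|\frac{\log N_\varepsilon}{\log K}-\frac32\Big|=\frac12-\frac1{\mu(T)},
$$
*and $N_\varepsilon\asymp K^{3/2}$ holds if and only if $T$ is badly approximable.*

**Remark 4.** Almost all real numbers have irrationality exponent two, and so do all irrational algebraic numbers by Roth's theorem; see [18]. For these horizons, $N_\varepsilon=K^{3/2+o(1)}$. Quadratic irrationals are badly approximable, so they give $N_\varepsilon\asymp K^{3/2}$.

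Without relaxation, the arithmetic of $K$ matters as well.

**Theorem 5.** *Consider Example 1 with equidistant break points and $\varepsilon=0$.*

(i) *For $T=3/2$, the iteration converges if and only if $K\in\{8,16,32,\dots\}$. In that case, it converges geometrically.*

(ii) *Let $T\ge2$ be an integer, and let the subintervals have length $1/L$ with $L\in\mathbb N$. If $T$ is even and $L$ is odd, the iteration does not converge. Otherwise, $N_0\asymp K^3$.*

*Proof.* Each $W_q$ takes only finitely many values. Hence $Q_q$ is either coercive or vanishes at some $\xi\ne0$, and convergence is equivalent to geometric convergence.

(i) Up to a null set, a ray meets the boundary either once, at a time in $(1/2,1)$, or twice, at opposite ends and at times $t\in(0,1/2)$ and $t+1$. All these patterns occur, with either end first.

Suppose that $K=gm$ with $g\ge3$ odd, and put $k=m(g-1)/2$. The open interval $I_k$ contains $kT/K\in[1/2,3/4)$, so it intersects $(1/2,1)$. Since $m$ divides $k$, the form $O_m$ ignores one of the two ends during $I_k$. It therefore vanishes on the rays that meet this end during $I_k\cap(1/2,1)$. By Theorem 3, the iteration does not converge.

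If $K$ is a power of two, only $m=K$ occurs. The form $O_K$ ignores only the tracked end during $I_0$ and the controlled end during $I_K$. Let $\sigma=3/(2K+2)$ be the length of the subintervals. For $K\in\{1,2,4\}$, we have $\sigma>1/4$. All $t$ near $1/4$ then satisfy $t\in I_0$ and $t+1\in I_K$, so $O_K$ misses the rays that meet the tracked end at these times. For $K\ge8$, we have $\sigma\le1/6$. Then neither $I_0$ nor $I_K$ meets $(1/2,1)$, and $I_0+1$ is disjoint from $I_K$. Hence almost every ray is seen, and $O_K$ is coercive.

(ii) Here $K=TL-1$ and $k(t+1)=k(t)+L$. Consecutive phases in (20) differ by exactly $\frac\pi2(qL/K-1)$, and the first phase vanishes for $0<s<1/L$. The argument leading to (21), now without error terms, gives
$$
\gamma_q\asymp\min_{r\ \mathrm{odd}}(qL/K-r)^2.
$$
The right-hand side has period $2K$ in $q$, so
$$
\min_q\gamma_q\asymp K^{-2}\min_{q,r\ \mathrm{odd}}(qL-rK)^2.
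$$
If $T$ is even and $L$ is odd, then $K$ is odd, and $(q,r)=(K,L)$ gives zero. Otherwise, the coprime numbers $K$ and $L$ have opposite parity, so $qL-rK$ is odd for odd $q,r$. The equation $qL-rK=1$ has an integer solution, and adding $(K,L)$ to it if necessary makes both entries odd. Thus $\min_q\gamma_q\asymp K^{-2}$, and Theorem 2 gives $N_0\asymp K^3$. $\square$

## 8. CONCLUSION

For conservative linear dynamics and fixed $\beta$, we have determined the worst-case iteration count of the Lagnese–Leugering decomposition up to constant factors. With equidistant break points and fixed relaxation $\varepsilon\in(0,1)$, distributed control and tracking lead to order $K$ or order $K^2$, according to one observability inequality. With boundary access, even exact controllability and observability do not decide the count, and they do not ensure that the unrelaxed iteration converges. Restarted averaging needs only $O(K)$ steps in all of these cases.

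We have not obtained a comparable explicit formula for nonconservative dynamics beyond Remark 1. Semilinear terms, control constraints, and parameters $\beta$ that vary with $K$ or with the break point also remain to be studied.
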